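# AN ACCURACY BARRIER FOR INCONSISTENT BI-LEVEL VARIATIONAL INEQUALITIES WITH ρ-DEMIMETRIC MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godwin, Mewomo, Araka, Okeke and Ezeamama approximate a fixed point of a ρ-demimetric mapping $T$ in the solution set $S$ of a pseudomonotone variational inequality, assuming that one exists. We assume only that $T$ has a fixed point within distance $\delta$ of $S$. We measure the hierarchical residual $\|x-P_SUx\|$, where $U=\rho I+(1-\rho)T$, and count evaluations of $T$, with projections onto $S$ free. The best residual that a deterministic method can guarantee in all dimensions with $N$ trial points is exactly $R/\sqrt N+\sqrt{R^2/N+\delta^2}$, where $R$ measures the initial distance. If $U$ is $L$-Lipschitz with $L>1$, every accuracy above $\delta\sqrt{(L-1)/(L+1)}$ is reached at a cost independent of the dimension. Every accuracy below $\delta\sqrt{(L-1)/(L+K)}$, with $K$ an absolute constant, has worst-case cost exponential in the dimension, even for randomized methods.

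**Keywords.** ρ-demimetric mapping; Hierarchical fixed point problem; Inconsistent problem; Lower bound; Variational inequality.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A,T:H\to H$. Write
$$S=VI(C,A)=\{z\in C:\langle Az,x-z\rangle\ge0\ \ \forall x\in C\}.$$
Godwin et al. [1] studied the problem of
$$\text{finding } x^*\in\Omega:=S\cap Fix(T).\tag{1.1}$$
Their operator $A$ is pseudomonotone, that is, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. Their mapping $T$ is ρ-demimetric [2] for some $\rho<1$, that is, $Fix(T)\ne\emptyset$ and
$$\langle x-p,x-Tx\rangle\ge\tfrac{1-\rho}{2}\|x-Tx\|^2\qquad\forall x\in H,\ p\in Fix(T).$$

The convergence theorem of [1] assumes $\Omega\neq\emptyset$. Yet the first numerical experiment there has $\Omega=\emptyset$ (see Example 5.1), and the scheme is reported to meet its stopping test. We therefore ask how far the consistency assumption can be relaxed, for that scheme or any other.

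A standard formulation that remains meaningful without consistency is the hierarchical problem of Moudafi and Maingé [3]:
$$\text{find } x^*\in S\ \text{ such that }\ \langle x^*-Tx^*,z-x^*\rangle\ge0\quad\forall z\in S.\tag{1.2}$$
If $\Omega\ne\emptyset$, taking $z\in\Omega$ shows that (1.1) and (1.2) have the same solutions. Put
$$U=\rho I+(1-\rho)T,\qquad W=P_SU,\qquad r(x)=\|x-Wx\|\quad(x\in S).$$
The solutions of (1.2) are the zeros of $r$.

Suppose that $T$ has a fixed point within distance $\delta$ of $S$. Counting only evaluations of $T$, we find the exact deterministic minimax residual, which tends to $\delta$ (Theorem 4.1). When $U$ is $L$-Lipschitz, $L>1$, the cost changes from dimension-free to exponential between the accuracies
$$\delta\sqrt{\frac{L-1}{L+1}}\qquad\text{and}\qquad\delta\sqrt{\frac{L-1}{L+K}}$$
(Theorems 4.2 and 4.3). The barrier thus has exact order $\delta\sqrt{L-1}$ as $L\downarrow1$, and equals $\delta(1-\Theta(1/L))$ as $L\to\infty$. The hard problems satisfy every assumption that [1] makes on $C$, $A$ and $T$, except $\Omega\ne\emptyset$.

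The theory in [3] concerns nonexpansive mappings, and inconsistent problems for projections are surveyed in [4]. For general Lipschitz self-maps of bounded convex sets, Goebel [5] bounded the least displacement by $1-1/L$ times the radius of the set. Lin and Sternfeld [6] showed that the least displacement can be positive. Algorithms approaching bounds of Goebel's type appear in [7, 8]. Our barrier depends on the gap $\delta$ instead of the size of $S$, which may be unbounded.

Exponential lower bounds for Brouwer fixed points are due to Hirsch, Papadimitriou and Vavasis [9], and in the Euclidean norm to Rubinstein [10] and Attias et al. [11]. Lemmas 4.3 and 4.4 are a self-contained version of the hidden path construction from this line of work. The new step is to realize it through a demimetric mapping, at a scale matching our upper bound. We also use the resisting oracle of Nemirovski and Yudin [12]. Our scheme takes relaxed steps from approximate resolvents, an idea found in [13, 14].

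Section 2 collects tools, and Section 3 gives the model and the scheme. The bounds are proved in Section 4. Section 5 contains two examples concerning [1], and Section 6 concludes.

## 2. Preliminaries

The projection $P_Q$ onto a nonempty closed convex set $Q$ is nonexpansive and satisfies $\langle x-P_Qx,z-P_Qx\rangle\le0$ for $z\in Q$. The closed unit ball is denoted by $B$.

**Lemma 2.1.** [15] *If $A$ is continuous and pseudomonotone, then $S=\{z\in C:\langle Ax,x-z\rangle\ge0\ \forall x\in C\}$. In particular, $S$ is closed and convex.*

**Lemma 2.2.** *We have $Fix(U)=Fix(T)$. If this set is nonempty, then $T$ is ρ-demimetric if and only if $\|Ux-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(T)$.*

This follows by expanding $\|x-p-(1-\rho)(x-Tx)\|^2$. We may therefore specify examples by giving $U$, for any prescribed $\rho<1$.

**Lemma 2.3.** [16] *If $v$ is uniform on $\{\pm m^{-1/2}\}^m$, $0\ne x\in\mathbb R^m$ and $u>0$, then $\Pr(\langle x,v\rangle\ge u)\le\exp(-mu^2/(2\|x\|^2))$.*

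## 3. The Proposed Scheme and Its Features

**Assumptions.** Fix $\rho<1$, $\delta\ge0$ and $R>0$, and put $D=R+\delta$.

- $(H_1)$ $A$ is Lipschitz, pseudomonotone, and sequentially weakly continuous on $C$. A point $x_1\in S$ is given.
- $(H_2)$ $T$ is uniformly continuous and ρ-demimetric, and $I-T$ is demiclosed at zero.
- $(H_3)$ Some $p\in Fix(T)$ satisfies $\operatorname{dist}(p,S)\le\delta$ and $\|x_1-p\|^2\le\operatorname{dist}(p,S)^2+R^2$.

These problems form the class $\mathcal P(\delta,R)$. Those for which $U$ is $L$-Lipschitz form $\mathcal P_L(\delta,R)$.

A *method* knows $H,C,A,x_1$ and the constants of the class, and may use $P_S$ freely. It chooses *trial points* $z_1,z_2,\ldots\in H$. Each depends on the values of $T$ at the earlier ones and, for a randomized method, on a random seed. Any output counts as a trial point. The *error after $N$ trials* is $\min_{k\le N}r(P_Sz_k)$.

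**Algorithm 3.1.**

**Initialization:** Choose $\sigma\in[0,1)$, an integer $J\ge0$, and $h,\varepsilon>0$. Set $n=1$.

**Step 1:** Put $y^0=x_n$ and $y^{j+1}=(1-\sigma)x_n+\sigma Wy^j$ for $0\le j<J$. Let $y_n=y^J$.

**Step 2:** Compute $Wy_n$. If $r(y_n)\le\varepsilon$, stop and return $y_n$.

**Step 3:** Put $g_n=x_n-Wy_n$ and
$$x_{n+1}=x_n-\frac{h\,g_n}{\max\{h,\|g_n\|\}}.$$
Increase $n$ by one and return to Step 1.

**Remark 3.1.** (a) All points stay in $S$, and each iteration uses $J+1$ trials.

(b) Free access to $P_S$ strengthens the lower bounds, which cover in particular the scheme of [1]. It is a restriction on the upper bounds, which do not count the work of projecting onto $S$.

## 4. Main Results

The first two lemmas serve the upper bounds. They concern a problem in $\mathcal P(\delta,R)$, with $p$ as in $(H_3)$.

**Lemma 4.1.** *For $y\in S$,*
$$\|Wy-p\|^2\le\|y-p\|^2+\delta^2.\tag{4.1}$$
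*If also $x\in S$, $\sigma\in[0,1)$, $g=x-Wy$ and $\nu=\|y-(x-\sigma g)\|$, then*
$$2(1-\sigma)\langle g,x-p\rangle\ge(1-\sigma^2)\|g\|^2-\delta^2-\nu^2-2\nu(\|x-p\|+\|g\|).\tag{4.2}$$

*Proof.* Let $u=Uy-Wy$ and $q=P_Sp$. Since $\langle u,Wy-q\rangle\ge0$, we have $\langle u,Wy-p\rangle\ge-\delta\|u\|$. By Lemma 2.2,
$$\|y-p\|^2\ge\|Uy-p\|^2\ge\|Wy-p\|^2+\|u\|^2-2\delta\|u\|\ge\|Wy-p\|^2-\delta^2.$$
This is (4.1). It implies $\|x-g-p\|^2\le(\|x-\sigma g-p\|+\nu)^2+\delta^2$, and expansion gives (4.2). □

**Lemma 4.2.** *Suppose that, whenever Step 3 is reached with $\|x_n-p\|\le D$,*
$$\|g_n\|\ge h\quad\text{and}\quad\langle g_n,x_n-p\rangle>h\|g_n\|.\tag{4.3}$$
*Then Algorithm 3.1 stops at an iteration $n<1+R^2/h^2$.*

*Proof.* We have $\|x_1-p\|\le D$. By induction, each execution of Step 3 gives $\|x_{n+1}-p\|^2<\|x_n-p\|^2-h^2$. Since the iterates lie in $S$, the total decrease is at most $R^2$ by $(H_3)$. □

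We next prepare the hard problems. Let $\varphi(t)=\sin^2(\pi t/3)$ on $[0,3]$ and $\varphi=0$ elsewhere. Put $\varphi_i(t)=\varphi(t-i)$ for $i\ge1$. Let $\varphi_0=\varphi$ on $[1,\infty)$. On $[0,1]$, let $\varphi_0$ be the quadratic with
$$\varphi_0(0)=0,\qquad\varphi_0(1)=3/4,\qquad\varphi_0'(1)=\varphi'(1)=\pi\sqrt3/6.$$
Its derivative is positive on $[0,1]$.

Call a sequence $(v_i)_{0\le i<M}$ of unit vectors in a Hilbert space $E$, with $1\le M\le\infty$, *admissible* if $\langle v_i,v_j\rangle=0$ for $0<|i-j|\le2$ and $|\langle v_i,v_j\rangle|\le1/10$ for all $i\neq j$. For real $t$ with $0\le t\le M$, define
$$\gamma(t)=\sum_i\varphi_i(t)v_i.$$
Let $\Delta(x)$ be the distance from $x$ to this curve.

**Lemma 4.3.** *There is an absolute constant $a\in(0,1/2]$ such that, with $\omega=a^3/8$, every admissible sequence has the following properties.*

(a) *$\|\gamma(t)-\gamma(t')\|\ge a\min\{1,|t-t'|\}$. Also $a\le\|\gamma'\|\le1/a$, and $\gamma'$ is $(1/a)$-Lipschitz.*

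(b) *$\gamma(0)=0$, $\langle\gamma,\gamma'\rangle\ge0$, $\|\gamma\|^2\le9/8$, and $\|\gamma(t)\|\ge3/4$ for $t\ge1$.*

(c) *Each $x$ with $\Delta(x)<4\omega$ has a unique nearest point $\gamma(t(x))$. For two such points at distance at most $\omega$, $|t(x)-t(x')|\le(2/a)\|x-x'\|$.*

*Proof.* At most three consecutive vectors contribute to $\gamma(t)$, and they are orthonormal. Hence $\|\gamma(t)\|^2$ equals $\varphi_0(t)^2$ on $[0,1]$, equals $9/8-\varphi(t+1)^2$ on $[1,2]$, and equals $9/8$ afterwards. This gives (b). The upper bounds in (a) hold because the $\varphi_i'$ are uniformly bounded and uniformly Lipschitz.

For the lower bounds in (a), first take an infinite orthonormal sequence. On $(i,i+1]$, the last nonzero coefficient is $\varphi_i$, and $\varphi_i'>0$ there. So $\gamma$ is injective and $\gamma'$ never vanishes. The shift $t\mapsto t+1$ preserves distances on the part $t\ge2$. Compactness therefore bounds $\|\gamma(t)-\gamma(t')\|/|t-t'|$ away from zero for $0<|t-t'|\le3$. For $|t-t'|\ge3$ the supports are disjoint, and the distance is at least $3/4$.

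For a general admissible sequence, $\gamma(t)-\gamma(t')$ involves at most six vectors. Their Gram matrix has eigenvalues at least $1/2$, so these bounds lose at most a factor $\sqrt2$.

In (c), nearly minimizing parameters differ by less than $1$, by (a). Thus a nearest point exists. Let $t,t'$ be nearest parameters for $x,x'$, and put $c=\gamma(t)-\gamma(t')$. Then $\|c\|\le9\omega<a$, so $a|t-t'|\le\|c\|$. Minimality gives $(t'-t)\langle x-\gamma(t),\gamma'(t)\rangle\le0$, also at an endpoint. By Taylor's formula,
$$\langle x-\gamma(t),-c\rangle\le\frac{2\omega}{a}(t-t')^2\le\frac{\|c\|^2}{4}.$$
Likewise $\langle x'-\gamma(t'),c\rangle\le\|c\|^2/4$. Adding gives $\|c\|^2\le2\langle x-x',c\rangle$, which proves both the estimate and uniqueness. □

**Lemma 4.4.** *There is an absolute constant $K_0\ge1$ such that every admissible sequence determines a $K_0$-Lipschitz field $\Phi:E\to E$ with these properties.*

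(a) *$\|\Phi(x)\|\le1$ and $\langle\Phi(x),x\rangle\ge-2$ for all $x$.*

(b) *If $M=\infty$, then $\|\Phi\|\equiv1$. If $M$ and $\dim E$ are finite, then $\Phi$ has exactly one zero.*

(c) *Let $0\le k<M$, and let $\Phi_k$ be the field of $(v_0,\dots,v_k)$. If $\|x\|>2$, or if $\langle x,v_i\rangle<1/2$ for all $i\ge k$, then $\Phi(x)=\Phi_k(x)$ and $\|\Phi(x)\|=1$.*

*Proof.* Let $(b_1,b_2)$ be the piecewise linear function of $\Delta\ge0$ with values
$$(0,-1),\ (0,1),\ (1,1),\ (1,0)\quad\text{at}\quad\Delta=0,\ \omega,\ 2\omega,\ 3\omega,$$
and constant afterwards. For $\Delta=\Delta(x)<4\omega$, write $t=t(x)$ and $u=x-\gamma(t)$, and set
$$\Psi(x)=u+b_1(\Delta)\gamma(t)+\min\{b_2(\Delta),t\}\,\gamma'(t).$$
This equals $x$ when $\Delta\ge3\omega$. Put $\Psi(x)=x$ everywhere else. By Lemma 4.3, $\Psi$ is locally, hence globally, Lipschitz with an absolute constant. Define $\Phi=P_B(4\Psi/\omega)$. Since $\Psi(x)=x$ for $\|x\|\ge2$, (a) holds.

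We claim that
$$\|\Psi(x)\|\ge\omega/4\quad\text{unless }\Delta<\omega\text{ and }t=M.\tag{4.4}$$
If $\Delta\ge3\omega$, then $\|\Psi(x)\|=\|x-\gamma(0)\|\ge3\omega$. For $\Delta<3\omega$ there are three cases.

**Case 1: $t\ge1$ and $\Delta\ge\omega$.** Here $b_1,b_2\ge0$, and one of them equals $1$. Since $\langle\gamma,\gamma'\rangle\ge0$, we get $\|\Psi(x)\|\ge a-3\omega\ge\omega/4$.

**Case 2: $1\le t<M$ and $\Delta<\omega$.** Here $u\perp\gamma'(t)$ and $b_1=0$, so $\|\Psi(x)\|^2\ge\Delta^2+a^2b_2^2$. Either $\Delta\ge\omega/4$ or $b_2\le-1/2$, and each suffices.

**Case 3: $t<1$.** If $t>0$, then $\gamma(t)$ and $\gamma'(t)$ are multiples of $v_0$, and $u\perp v_0$. If $t=0$, then $\gamma(t)=0$, $\langle u,\gamma'(0)\rangle\le0$, and the coefficient of $\gamma'(0)$ is nonpositive. In both situations,
$$\|\Psi(x)\|^2\ge\Delta^2+\|\Psi(x)-u\|^2.$$
If $\Delta<\omega/4$, then $b_1=0$ and $b_2\le-1/2$, so the last norm is at least $a/2$.

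This proves (4.4), and with it the first assertion of (b). In finite dimensions, $I-\Psi$ is continuous and bounded, so $\Psi$ has a zero by Brouwer's theorem. At any zero, (4.4) gives $t=M$, $\Delta<\omega$ and $u=-b_2\gamma'(M)$. Minimality gives $\langle u,\gamma'(M)\rangle\ge0$, so $b_2\le0$. Thus $\Delta=(1-2\Delta/\omega)\|\gamma'(M)\|$, which determines $\Delta$ and then $x$.

For (c), if $\Delta(x)\ge4\omega$, both constructions give $\Psi(x)=x$. Otherwise $\|x\|\le2$. If $t\ge1$, the index $i=\lfloor t\rfloor-1$ satisfies $\langle x,v_i\rangle\ge3/4-4\omega>1/2$, so $i<k$. In all cases $t<k+1\le M$. The curve on $[0,k+1]$ is the curve of $(v_0,\dots,v_k)$, so the two fields agree at $x$. Finally, $\|\Phi(x)\|=1$ by (4.4). □

The next lemma uses the gap $\delta$ to turn this field into a demimetric mapping. Put
$$K=4K_0+7,\qquad\varepsilon_L=\delta\sqrt{\frac{L-1}{L+K}}.$$

**Lemma 4.5.** *Let $\delta>0$, $L>1$, $\varepsilon=\varepsilon_L$ and $\ell=(\delta^2-\varepsilon^2)/(4\varepsilon)$. Take $H=E\times\mathbb R$, $C=E\times\{\delta\}$, $A=0$ and $x_1=(0,\delta)$. Define*
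$$G(x)=\varepsilon\Phi(x/\ell),\qquad G_0(x)=\varepsilon P_B(\varepsilon x/\delta^2),\qquad\chi(s)=\min\{1,s^2/\delta^2\},$$
$$U(x,s)=\big(x-\chi(s)G(x)-(1-\chi(s))G_0(x),\ 0\big).\tag{4.5}$$
*This problem belongs to $\mathcal P_L(\delta,R)$ for every $R>0$. Moreover, $Fix(T)=\{0\}$ and $r(x,\delta)=\varepsilon\|\Phi(x/\ell)\|$.*

*Proof.* Lemma 4.4(a) gives
$$\|x-G(x)\|^2\le\|x\|^2+4\varepsilon\ell+\varepsilon^2=\|x\|^2+\delta^2.$$
Also $\|x-G_0(x)\|\le\|x\|$. By convexity,
$$\|U(x,s)\|^2\le\|x\|^2+\chi(s)\delta^2\le\|(x,s)\|^2.$$
If $(I-U)(x^j,s^j)\to0$, then $s^j\to0$, hence $G_0(x^j)\to0$, hence $x^j\to0$. So $Fix(U)=\{0\}$ and $I-T$ is demiclosed at zero. By Lemma 2.2, $T$ is ρ-demimetric.

Let $\kappa=\varepsilon^2/(\delta^2-\varepsilon^2)=(L-1)/(K+1)$. Both $G$ and $G_0$ are $4K_0\kappa$-Lipschitz and bounded by $\varepsilon$, and $\chi$ is $(2/\delta)$-Lipschitz. The Lipschitz constant of $U$ is therefore at most
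$$\sqrt{(1+4K_0\kappa)^2+16\varepsilon^2/\delta^2}\le1+(4K_0+8)\kappa=L.$$
Finally, $S=C$, $(H_3)$ holds with $p=0$, and $W(x,\delta)=(x-G(x),\delta)$. □

**Theorem 4.1.** *Let $N\ge1$ and*
$$E_N=\frac R{\sqrt N}+\sqrt{\frac{R^2}N+\delta^2}.$$

(a) *On every problem in $\mathcal P(\delta,R)$, Algorithm 3.1 with $\sigma=0$, $J=0$, $h=R/\sqrt N$ and $\varepsilon=E_N$ stops within $N$ trials.*

(b) *For every deterministic method and every $\varepsilon<E_N$, there is a problem in $\mathcal P(\delta,R)$, with $H=\mathbb R^{N+1}$ and $T$ Lipschitz, on which the error after $N$ trials exceeds $\varepsilon$.*

*Proof.* Let $h=R/\sqrt N$. Then $E_N$ is the positive root of $e^2-2he=\delta^2$.

(a) If Step 3 is reached, then $\|g_n\|>E_N>h$. By (4.2) with $\nu=0$,
$$2\langle g_n,x_n-p\rangle\ge\|g_n\|^2-\delta^2>2h\|g_n\|.$$
Now apply Lemma 4.2.

(b) Take $C=\mathbb R^N\times\{\delta\}$, $A=0$ and $x_1=(0,\delta)$. For $h'\in(0,h)$, put
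$$b(s)=h'+\sqrt{h'^2+\min\{s^2,\delta^2\}},$$
and choose $h'$ so that $b(\delta)>\varepsilon$. Answer the $k$th trial $(x^k,s^k)$ by declaring
$$U(x^k,s^k)=(x^k-b(s^k)u_k,\,0).$$
Here $u_k=u_j$ if $x^k=x^j$ for some $j<k$. Otherwise $u_k$ is the $k$th coordinate vector, with its sign chosen so that $\langle u_k,x^k\rangle\ge0$.

After $N$ trials, let $q$ be $-h$ times the sum of the distinct $u_k$. Then $\|q\|\le R$ and $\langle u_k,x^k-q\rangle\ge h$ for all $k$.

Choose $\eta\in(0,h-h')$ so that the closed balls of radius $\eta$ about the distinct $x^k$ are disjoint. Put $u_*(x)=P_B((x-q)/h')$. Let $u=u_*$ outside these balls. In the ball about $x^k$, let
$$u(x)=\Big(1-\frac{\|x-x^k\|}{\eta}\Big)u_k+\frac{\|x-x^k\|}{\eta}\,u_*(x).$$
The field $u$ is Lipschitz, and
$$\|u(x)\|\le1,\qquad\langle u(x),x-q\rangle\ge h'\|u(x)\|^2,\qquad\langle u(x),x-q\rangle>0\quad(x\ne q).$$
Indeed, these conditions are convex in the value $u(x)$. They hold for $u_*$, and for $u_k$ in its ball.

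Define $U(x,s)=(x-b(s)u(x),0)$. This mapping is Lipschitz, agrees with all the answers, and has the single fixed point $p=(q,0)$. Furthermore,
$$\|U(x,s)-p\|^2\le\|x-q\|^2+\big(b(s)^2-2h'b(s)\big)\|u(x)\|^2\le\|x-q\|^2+s^2.$$
Demiclosedness follows from continuity in finite dimensions, so the problem lies in $\mathcal P(\delta,R)$. Every trial has $r(x^k,\delta)=b(\delta)>\varepsilon$. □

A Lipschitz bound on $U$ allows the residual to pass below $\delta$.

**Theorem 4.2.** *Let $L\ge1$, $0\le\sigma<1/L$ and $0<\xi\le D$. Choose*
$$\varepsilon=\delta\sqrt{\frac{1-\sigma}{1+\sigma}}+\xi,\qquad h=\frac{\xi}{8(1-\sigma)},\qquad J=\left\lceil\frac{\ln(84D^2/\xi^2)}{1-\sigma L}\right\rceil.$$
*On every problem in $\mathcal P_L(\delta,R)$, Algorithm 3.1 stops within $(J+1)\big(1+64(1-\sigma)^2R^2/\xi^2\big)$ trials.*

*In particular, error at most $\delta\sqrt{(L-1)/(L+1)}+2\xi$ is reached with $O\big((D/\xi)^4\ln(2D/\xi)\big)$ trials, where the implied constant is absolute.*

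*Proof.* Suppose that Step 3 is reached with $\|x_n-p\|\le D$, and omit the index $n$. By (4.1), $r(x)\le3D$. Step 1 iterates a $\sigma L$-contraction, whose next iterate would be $x-\sigma g$. Hence
$$\nu:=\|y-(x-\sigma g)\|\le3D(\sigma L)^J\le\frac{\xi^2}{28D}.$$
Write $b=\varepsilon-\xi$. Since $r(y)>\varepsilon$,
$$(1-\sigma)\|g\|\ge r(y)-\nu>b+\xi/2.$$
In particular, $\|g\|>h$ and $\|g\|>\xi/2\ge\nu$. It follows that
$$(1-\sigma^2)\|g\|^2-\delta^2=\frac{1+\sigma}{1-\sigma}\big((1-\sigma)^2\|g\|^2-b^2\big)>\frac\xi2\|g\|,$$
while
$$\nu^2+2\nu(D+\|g\|)\le\nu\|g\|\Big(3+\frac{4D}\xi\Big)\le\frac\xi4\|g\|.$$
Now (4.2) gives (4.3), and Lemma 4.2 gives the count.

For the last assertion, take $\sigma=(1-\xi^2/(2D^2))/L$. Then
$$\frac{1-\sigma}{1+\sigma}\le\frac{L-1}{L+1}+2\Big(\frac1L-\sigma\Big)\le\frac{L-1}{L+1}+\frac{\xi^2}{D^2},$$
so $b\le\delta\sqrt{(L-1)/(L+1)}+\xi$. □

The next theorem shows that only the constant in the denominator $L+1$ can be improved.

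**Theorem 4.3.** *Let $\delta,R>0$ and $L>1$.*

(a) *Let $m\ge1$ and $d>3m$ be integers. For every randomized method making at most $e^{m/500}-1$ trials, there is a problem in $\mathcal P_L(\delta,R)$ with $H=\mathbb R^d$ on which the error is smaller than $\varepsilon_L$ with probability at most $2e^{-m/1000}$. In this problem $Fix(T)=\{0\}$, and (1.2) has exactly one solution.*

(b) *There is a problem in $\mathcal P_L(\delta,R)$ with $H=\ell_2\times\mathbb R$ for which $r(x)=\varepsilon_L$ at every $x\in S$.*

*Proof.* For (b), apply Lemmas 4.4 and 4.5 to an infinite orthonormal sequence.

For (a), let $E=\mathbb R^{d-1}$ and $M=\lfloor e^{m/500}\rfloor$. Select three disjoint blocks of $m$ coordinates. Choose $v_0,\dots,v_{M-1}$ independently, with $v_i$ uniform on $\{\pm m^{-1/2}\}^m$ in block $i\bmod3$ and zero elsewhere. By Lemma 2.3, the sequence fails to be admissible with probability at most $M^2e^{-m/200}$. Each admissible sequence gives a problem through Lemma 4.5, and this problem has a unique solution by Lemma 4.4(b).

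Simulate the method by answering its $k$th trial $(x^k,s^k)$, where $1\le k<M$, from (4.5) with $\Phi_k$ in place of $\Phi$. If $(v_0,\dots,v_k)$ is not admissible, use the zero field instead. In this simulation, $x^k$ depends only on the seed and $v_0,\dots,v_{k-1}$. So, for each $i\ge k$, Lemma 2.3 gives
$$\Pr\big(\|x^k/\ell\|\le2\ \text{ and }\ \langle x^k/\ell,v_i\rangle\ge1/2\big)\le e^{-m/32}.$$

Outside an event of probability at most
$$M^2e^{-m/200}+M^2e^{-m/32}\le2e^{-m/1000},$$
the sequence is admissible and Lemma 4.4(c) applies to every $x^k/\ell$. By induction, the simulated run is then the true run, and every trial has residual exactly $\varepsilon_L$.

The exceptional event contains all inadmissible sequences, so conditioning on admissibility does not increase its probability. Averaging yields one admissible sequence with the stated bound. □

**Corollary 4.1.** *Fix $\delta,R,\varepsilon>0$ and $L>1$. Let $N_d$ be the least number of trials with which a randomized method achieves error at most $\varepsilon$, with probability at least $1/2$, on every problem in $\mathcal P_L(\delta,R)$ with $H=\mathbb R^d$. Then*
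$$\sup_dN_d<\infty\ \text{ if }\ \varepsilon>\delta\sqrt{\frac{L-1}{L+1}},\qquad N_d=e^{\Theta(d)}\ \text{ if }\ \varepsilon<\delta\sqrt{\frac{L-1}{L+K}}.$$

*Proof.* After Theorems 4.2 and 4.3, it remains to show $N_d\le e^{O(d)}$ for $\varepsilon<\delta$. Put $1-\sigma=\varepsilon^2/(36D^2)$. By (4.1), the mapping $y\mapsto(1-\sigma)x_1+\sigma Wy$ sends $\{y\in S:\|y-p\|\le D/(1-\sigma)\}$ into itself. Let $y$ be a fixed point, which exists by Brouwer's theorem.

Apply (4.2) with $x=x_1$ and $\nu=0$. Since $r(y)=(1-\sigma)\|g\|$,
$$r(y)^2\le(1-\sigma)\big(\delta^2+2Dr(y)\big).$$
Thus $r(y)\le3D\sqrt{1-\sigma}=\varepsilon/2$. The function $r$ is $(1+L)$-Lipschitz. It therefore suffices to try an $\varepsilon/(2+2L)$-net of $\{y\in S:\|y-x_1\|\le2D/(1-\sigma)\}$. There is such a net with $e^{O(d)}$ points. □

**Remark 4.1.** In all the hard problems, $S$ is a hyperplane. Hence $\|x-P_S(x-t(x-Tx))\|=t\,r(x)/(1-\rho)$ for all $x\in S$ and $t>0$. After normalization, the lower bounds do not depend on the step length used to define the residual.

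## 5. Examples

**Example 5.1.** In [1, Example 5.1], $C=\mathbb R^4_+$ and $Ax=\Theta x-(1,1,1,1)$, where $\Theta$ is tridiagonal with diagonal entries $4$ and neighbouring entries $-1$. Since $\Theta$ is positive definite,
$$S=\{(4,5,5,4)/11\}.$$
The mapping used there is $Tx=(x_1,\sin x_2,x_3\cos x_3,\sin x_4)$. All its fixed points have $x_2=0$, so $\Omega=\emptyset$. Its fixed point set is also nonconvex, so it is not demimetric. The example motivates our question but does not itself belong to $\mathcal P(\delta,R)$.

**Example 5.2.** The scheme of [1] can fail in $\mathbb R^3$ for every $\delta>0$. Let $H=\mathbb C\times\mathbb R$, $C=\mathbb C\times\{\delta\}$, $A=0$ and $\lambda\in(0,1)$. Define $U(0,s)=0$ and
$$U(\zeta,s)=\Big(i\frac{\zeta}{|\zeta|}\min\big\{|\zeta|/\lambda,\sqrt{|\zeta|^2+s^2}\big\},\ 0\Big)\qquad(\zeta\ne0).$$
Then $T$ is Lipschitz and ρ-demimetric, $Fix(T)=\{0\}$, and (1.2) has the unique solution $(0,\delta)$.

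In the scheme of [1], take any $\beta\in(0,2)$, zero inertia, $t_n=\lambda(1-\rho)$, $f(x)=x/7$, and any admissible $(\alpha_n)$. It becomes
$$z_n=(1-\beta)x_n+\beta P_Cx_n,\qquad x_{n+1}=c_n\big((1-\lambda)z_n+\lambda Uz_n\big),$$
where $c_n=1-6\alpha_n/7\to1$. Write $z_n=(\zeta_n,s_n)$ and $Q_n=|\zeta_n|^2$, and assume $\zeta_1\ne0$. Then
$$s_{n+1}=(1-\beta)(1-\lambda)c_ns_n+\beta\delta,$$
$$Q_{n+1}=c_n^2\big[(1-\lambda)^2Q_n+\min\{Q_n,\lambda^2(Q_n+s_n^2)\}\big].$$
The first recursion gives $s_n\to s_*:=\beta\delta/(\beta+\lambda-\beta\lambda)>0$.

The sequence $(Q_n)$ is bounded because $(1-\lambda)^2+\lambda^2<1$. The ratio $Q_{n+1}/Q_n$ is bounded away from zero, and exceeds $1$ when $n$ is large and $Q_n$ is small. Hence $\liminf Q_n>0$. The limiting recursion is continuous and increasing, so it fixes both $\liminf Q_n$ and $\limsup Q_n$. Its only positive fixed point is $\lambda s_*^2/(2(1-\lambda))$, which is therefore $\lim Q_n$. Consequently,
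$$\|x_{n+1}-x_n\|\to\frac{\lambda s_*}{\sqrt{1-\lambda}}>0,$$
and the iterates do not converge. For $\beta=1$ we get $r(z_n)\to\delta/\sqrt{1-\lambda}$. This exceeds the optimal limit $\delta$ of Theorem 4.1 by a factor that is unbounded as $\lambda\uparrow1$.

## 6. Conclusion

No change of scheme removes the consistency assumption of [1] while preserving convergence to a solution of (1.2) throughout the demimetric class. With gap $\delta$ and free projections onto $S$, the deterministic minimax residual is exactly $E_N$. If $U$ is $L$-Lipschitz, the transition to exponential cost lies between $\delta\sqrt{(L-1)/(L+K)}$ and $\delta\sqrt{(L-1)/(L+1)}$. We have not optimized $K$, and the exact location of the transition for a fixed $L$ is left open.
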